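# IMPLICIT B-DIFFERENTIABILITY AND FINITE DEGENERACY IN SEPARABLE HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that the implicit function of a regular generalized equation over a polyhedron has a B-derivative. In Hilbert space his formula is known to give the directional derivative of the projector on any polyhedric set, and we ask when it gives a B-derivative. For a polyhedric set in a separable Hilbert space, we show that the projector is B-differentiable on an open set exactly when, at each point of that set, strict complementarity fails in only finitely many dimensions. Otherwise there is a point of Gâteaux differentiability at which the relative error of linearization is as large as possible. The same criterion governs regular generalized equations with $C^1$ data and a right invertible parameter derivative. We also show that the projector on a polyhedric set has a Newton derivative on the whole space only in the locally polyhedral case. Finally, without assuming polyhedricity, we prove that Robinson's theorem fails for every infinite-dimensional closed convex subset of such a space that is bounded or is a pointed cone.

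AMS (MOS) Subject Classifications: 90C31, 49J40, 49J52, 46C05

Key Words: Generalized equations, Bouligand derivative, polyhedric set, metric projection, Newton derivative

## SIGNIFICANCE AND EXPLANATION

The response of an equilibrium to a change in its data is often estimated from a simpler, linearized problem. When the unknown is a function, this estimate may be accurate for each fixed kind of change without being accurate for all small changes at once. For a standard class of constraints, this paper determines when the estimate is uniform.

---

**1. Introduction.** We study the generalized equation

$$0\in f(p,x)+N_K(x). \tag{1.1}$$

Throughout, $K$ is a nonempty closed convex subset of a separable real Hilbert space $H$, and $N_K(x)$ is its normal cone at $x$. The parameter $p$ lies in a normed space, and $f$ takes values in $H$.

In [12, Th. 3.2] Robinson considered a regular solution $x_0$ for $p=p_0$, with $H$ finite-dimensional and $K$ polyhedral. He showed that the implicit function $x(p)$ has a B-derivative at $p_0$, whose value at $w$ is the solution $v$ of

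$$0\in f_x(p_0,x_0)v+D_pf(p_0,x_0)(w)+N_T(v). \tag{1.2}$$

Here $T$ is the tangent cone at $x_0$ to the face of $K$ exposed by $-f(p_0,x_0)$. The gain over directional differentiability is that the error is small uniformly in the direction.

For Lipschitzian functions on a finite-dimensional space this uniformity is automatic [14], but in Hilbert space it is not. Mignot [10] and Haraux [5] established the directional version of (1.2) for the projector on any *polyhedric* set. Such sets include those defined by pointwise bounds in $L^2$ and $H^1_0$; see [16]. We therefore ask for which of these sets Robinson's stronger conclusion holds.

The earlier results known to us concern particular sets. Fitzpatrick and Phelps [4] showed that a projector can be nowhere Fréchet differentiable, and Malanowski [8] studied cones of nonnegative functions. The usual Newton derivative of $\max(0,\cdot)$ on Lebesgue spaces requires a stronger norm on the perturbations than on the values [6]. Christof and Wachsmuth [2, 3] obtained Newton derivatives for obstacle problems, again using a stronger norm on the perturbations. We know of no characterization of the polyhedric sets for which a single norm suffices.

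We have three aims. The first is to prove, for polyhedric $K$, that B-differentiability of the projector on an open set is equivalent to finiteness there of a number $d$ that measures the failure of strict complementarity (Theorem 3.5). This criterion carries over to regular solutions of (1.1) when $f$ is $C^1$ and $f_p$ is right invertible (Theorem 6.1). The second is to show, again for polyhedric $K$, that Newton derivatives exist on all of $H$ only when $K$ is locally polyhedral, however the derivative is chosen (Theorem 4.1). The third is to prove that no infinite-dimensional $K$ with an exposed point, polyhedric or not, satisfies Robinson's theorem (Corollary 6.2). This last result is akin to the theorem of Lindenstrauss and Phelps [7] that a bounded convex body in an infinite-dimensional reflexive space has uncountably many extreme points.

Section 2 collects preliminaries, Sections 3–5 treat the projector, and Section 6 returns to (1.1).

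**2. Review of B-differentiability and polyhedricity.** A function $g$, Lipschitzian near $a$, is *B-differentiable* at $a$ if there is a positively homogeneous function $Dg(a)$ with

$$g(a+w)=g(a)+Dg(a)(w)+o(\|w\|).$$

Then $Dg(a)$ is the directional derivative, it is Lipschitzian, and the chain rule holds. A *Newton derivative* of $g$ on an open set $V$ is any family of bounded linear operators $G(y)$, $y\in V$, such that for every $z\in V$,

$$g(y)-g(z)-G(y)(y-z)=o(\|y-z\|)\quad\text{as } y\to z.$$

The two propositions in this section are standard, and we include their short proofs.

PROPOSITION 2.1: *Let $\Phi$ be a bijection between neighborhoods of $a$ and $\Phi(a)$ in $H$, with $\Phi$ and $\Phi^{-1}$ Lipschitzian. If $\Phi$ is B-differentiable at $a$, then $D\Phi(a)$ is a bijection of $H$, and its inverse is the B-derivative of $\Phi^{-1}$ at $\Phi(a)$.*

Proof: Take $a=\Phi(a)=0$. The function $G=D\Phi(0)$ inherits the upper and lower Lipschitz bounds of $\Phi$, so it is injective with closed range. Also $G(\Phi^{-1}(y))=y+o(\|y\|)$. By homogeneity the range is dense, hence all of $H$. Applying the Lipschitzian function $G^{-1}$ to the last relation completes the proof.

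We write $B(z,r)$ for a closed ball and $T^\circ$ for the polar of a cone $T$. For a nonempty closed convex set $C$ we use the following notation:

- $\Pi_C$ is the projector on $C$, and $T_C(c)$ is the closed tangent cone at $c$.
- $\operatorname{par}C$ is the closed span of $C-C$, and $\operatorname{ri}C$ is the interior of $C$ in its closed affine hull.
- $L_C(c)$ is the subspace $\{u\mid c\pm\varepsilon u\in C\text{ for some }\varepsilon>0\}$.

The *quasi-relative interior* $\operatorname{qri}C$ [1] consists of those $c\in C$ for which $T_C(c)$ is a subspace, necessarily $\operatorname{par}C$. Equivalently, $C$ has no nonzero normal at $c$ lying in $\operatorname{par}C$.

PROPOSITION 2.2: *The set $\operatorname{qri}C$ is a dense $G_\delta$ in $C$. If $\operatorname{ri}C\ne\emptyset$ then $\operatorname{qri}C=\operatorname{ri}C$. Otherwise $C\setminus\operatorname{qri}C$ is dense in $C$.*

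Proof: The function $c\mapsto\operatorname{dist}(m,T_C(c))=\inf_{t>0}t^{-1}\operatorname{dist}(c+tm,C)$ is upper semicontinuous. Letting $m$ run through a dense sequence in $\operatorname{par}C$ shows that $\operatorname{qri}C$ is a $G_\delta$. Let $(c_j)$ be dense in $C$, and let $c=\sum\lambda_jc_j$ be an absolutely convergent convex combination with all $\lambda_j>0$. Every normal at $c$ is orthogonal to each $c_j-c$, so $c\in\operatorname{qri}C$, and such points are dense.

The second assertion follows by separation. For the third, project on $C$ points of the closed affine hull that lie outside $C$ and close to a given point of $C$. This proves Proposition 2.2.

From now on $\Pi=\Pi_K$. Recall that $I-\Pi$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$. Given $z\in H$, put $x=\Pi(z)$, $n=z-x$, and

$$F(z)=\{y\in K\mid\langle n,y-x\rangle=0\},\qquad N(z)=N_K(x),\qquad T(z)=T_{F(z)}(x).$$

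The cone in (1.2) is $T(x_0-f(p_0,x_0))$. We call $K$ *polyhedric at $z$* if $T(z)=T_K(x)\cap n^\perp$ or, equivalently, if

$$T(z)^\circ=T_{N(z)}(n). \tag{2.1}$$

This always holds for $z\in K$. If it holds for all $z$, then $K$ is *polyhedric*. The theorem of Mignot and Haraux [5, 10] states that if $K$ is polyhedric at $z$, then

$$\lim_{t\downarrow0}t^{-1}[\Pi(z+tw)-\Pi(z)]=\Pi_{T(z)}(w)\quad\text{for each } w\in H. \tag{2.2}$$

We call $z$ *ordinary* if $T(z)$ is a subspace. Under (2.2) these are the points of Gâteaux differentiability. The lack of uniformity in (2.2) is measured by

$$\delta(z)=\limsup_{w\to0}\ \|\Pi(z+w)-\Pi(z)-\Pi_{T(z)}(w)\|/\|w\|.$$

By firm nonexpansiveness, both $\Pi(z+w)-\Pi(z)$ and $\Pi_{T(z)}(w)$ lie in $B(w/2,\|w\|/2)$. Hence $\delta(z)\le1$.

**3. Finite degeneracy.** In this section we determine when $\Pi$ is B-differentiable on an open set. Define

$$L(z)=L_K(x)+L_{N(z)}(n),$$

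and let the *degeneracy* $d(z)$ be the algebraic codimension of $L(z)$ in $H$.

For the nonnegative orthant of $\mathbb R^k$, $d(z)$ counts the indices $j$ with $x_j=n_j=0$. For the nonnegative cone of $\ell^2$, $L(z)$ consists of the sequences dominated by a multiple of $|z|$. This subspace is $\sigma$-compact, so $d(z)=\infty$ even when no such index exists.

PROPOSITION 3.1: *If $K$ is polyhedric at $z$ and $d(z)<\infty$, then $\delta(z)=0$.*

Proof: The subspaces $U=L_K(x)$ and $W=L_{N(z)}(n)$ are orthogonal. Let

$$C_1=\{u\in B(0,1)\mid x\pm u\in K\},\qquad C_2=\{v\in B(0,1)\mid n\pm v\in N(z)\},$$

and let $C_3$ be the unit ball of a finite-dimensional complement of $U+W$. The set $C_1+C_2+C_3$ is weakly compact, convex, symmetric and absorbing, so it contains a ball $B(0,r)$. Because the sum of the three subspaces is direct, $U\cap B(0,r)=C_1\cap B(0,r)$ and $W\cap B(0,r)=C_2\cap B(0,r)$. Thus $U$ and $W$ are closed, and $E=(U+W)^\perp$ is finite-dimensional.

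Put $h(w)=\Pi(z+w)-x$. For $u\in U$ and $v\in W$ of norm at most $r$, we have $n\in N_K(x+u)$ and $n+v\in N_K(x)$. Monotonicity of $N_K$ shows that both $\langle u,w-h(w)\rangle$ and $\langle v,h(w)\rangle$ are at most $\langle h(w),w-h(w)\rangle\le\|w\|^2$. Therefore

$$\Pi_Uh(w)=\Pi_Uw+O(\|w\|^2),\qquad \Pi_Wh(w)=O(\|w\|^2). \tag{3.1}$$

Write $h=\nabla\beta$, and set $\rho(w)=\beta(w)-\beta(\Pi_Ew)-\frac12\|\Pi_Uw\|^2$. Integrating along the segment from $\Pi_Ew$ to $w$ and using (3.1), we get $\rho(w)=O(\|w\|^3)$. Since $\nabla\rho$ is Lipschitzian, a difference quotient with step $\|w\|^{3/2}$ gives $\nabla\rho(w)=O(\|w\|^{3/2})$. That is,

$$h(w)=\Pi_Eh(\Pi_Ew)+\Pi_Uw+O(\|w\|^{3/2}).$$

The restriction of $h$ to $E$ is Lipschitzian and directionally differentiable at $0$. It is B-differentiable there because the unit sphere of $E$ is compact. Hence $h$ is B-differentiable at $0$, completing the proof.

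The converse takes three steps. For an open set $V$, the first step establishes the condition

$$\operatorname{ri}F(z)\ne\emptyset\quad\text{and}\quad\operatorname{ri}N(z)\neq\emptyset\qquad\text{for all } z\in V. \tag{3.2}$$

PROPOSITION 3.2: *Let $K$ be polyhedric at each point of an open set $V$. Then (3.2) holds if either*

*a. $\delta(z)<1$ at every ordinary point of $V$, or*

*b. $\Pi$ has a Newton derivative on $V$.*

Proof: Fix $z_1\in V$, with $x_1=\Pi(z_1)$ and $n_1=z_1-x_1$. Let $(C,g)$ be either $(n_1+F(z_1),\Pi)$ or $(x_1+N(z_1),I-\Pi)$. In both cases $g(z)-z$ is constant on $C$. By (2.1), (2.2) and the identity $I-\Pi_T=\Pi_{T^\circ}$, the directional derivative of $g$ at each $z\in C\cap V$ is $\Pi_{T_C(z)}$. Put $M=\operatorname{par}C$, and suppose that $\operatorname{ri}C=\emptyset$. Note that $C\cap V$ is a nonempty Baire space.

Assume (a). The points of $V\cap\operatorname{qri}C$ are ordinary, so they are covered by the relatively closed sets

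$$\{z\in C\cap V\mid \|g(z+w)-g(z)-\Pi_Mw\|\le(1-1/m)\|w\|\ \text{ for }\|w\|\le1/m\},$$

where $m=1,2,\dots$. By Proposition 2.2 one of these has interior in $C\cap V$, and therefore contains a point at which $C$ has a nonzero normal $w\in M$. The derivative of $g$ there in the direction $w$ is zero. This gives $\|w\|\le(1-1/m)\|w\|$, a contradiction.

Assume (b), and let $G$ be a Newton derivative of $g$. The relatively closed sets

$$\{z\in C\cap V\mid \|g(y)-g(z)-G(y)(y-z)\|\le\tfrac18\|y-z\|\ \text{ for } y\in V,\ \|y-z\|<1/m\}$$

cover $C\cap V$. By Baire's theorem and Proposition 2.2, one of them is a neighborhood in $C$ of a point $z$ for which $T=T_C(z)$ is not a subspace. Let $u\in C-z$ and let $t>0$ be small. Apply the defining inequality at $z$ and at $z+tu$, each time with $y=z-tu$. Eliminating $G(y)u$ yields

$$\|g(z-tu)-2g(z)+g(z+tu)\|\le\tfrac12t\|u\|.$$

Hence $\|u+\Pi_T(-u)\|\le\frac12\|u\|$. By homogeneity and continuity this holds for all $u\in T$.

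Starting from any $u_0\in T$, define $u_{k+1}=u_k+\Pi_T(-u_k)\in T$. Then $u_k\to0$ and $u_k-u_0\in T$, so $-u_0\in T$. Thus $T$ is a subspace, and this contradiction proves Proposition 3.2.

The second step constructs an analogue of Robinson's normal manifold [13]. By a *cell* we mean a set $F(z)+N(z)$, where $z$ is an ordinary point of $V$. For a closed convex cone $T$, write $T^+=\operatorname{par}T$ and $T^-=T\cap(-T)$. Put $E(z)=T(z)^+\cap(T(z)^-)^\perp$.

PROPOSITION 3.3: *Let $K$ be polyhedric at each point of an open set $V$, and assume (3.2).*

*a. Each cell $C$ is closed and convex and has interior points in $V$. On $C$ the function $\Pi$ is affine, and its linear part $P_C$ is an orthogonal projector.*

*b. For each $z\in V$ we have $L(z)=E(z)^\perp$, and $z$ lies in cells $C^+$ and $C^-$ with $P_{C^+}-P_{C^-}=\Pi_{E(z)}$.*

*c. An ordinary point of $V$ lies in just one cell and is interior to it. Any other point of $V$ lies in at least two cells and is interior to none. There are only countably many cells.*

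*d. If $z\in V$ lies in a cell $C$, then $L(z)\subset L_C(z)$.*

Proof: Let $z_1=x_1+n_1\in V$ be ordinary, with $x_1=\Pi(z_1)$. Put $M=T(z_1)$ and $C=F(z_1)+N(z_1)$. By (2.1), (3.2) and Proposition 2.2,

$$x_1\in\operatorname{ri}F(z_1),\quad\operatorname{par}F(z_1)=M,\quad n_1\in\operatorname{ri}N(z_1),\quad\operatorname{par}N(z_1)=M^\perp. \tag{3.3}$$

Thus $C$ is closed and convex, and $z_1\in\operatorname{int}C$. Since $N(z_1)\subset M^\perp$, every $m\in N(z_1)$ is normal to $K$ at every $y\in F(z_1)$, so that $\Pi(y+m)=y$. This proves (a), with $P_C=\Pi_M$.

Now let $z=x+n\in V$ and $T=T(z)$. Choose $x^+\in\operatorname{ri}F(z)$ and $n^-\in\operatorname{ri}N(z)$ so that $z^+=x^++n$ and $z^-=x+n^-$ lie in $V$. Then $F(z^+)=F(z)$, so $T(z^+)=T^+$. Also $N(z^-)=N(z)$, so (2.1) gives $T(z^-)^\circ=\operatorname{par}T^\circ$, that is, $T(z^-)=T^-$. Thus $z^\pm$ are ordinary, and their cells $C^\pm$ contain $z$ and satisfy $P_{C^+}-P_{C^-}=\Pi_{E(z)}$.

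Applying (3.3) at $z^-$ gives $T^-\subset L_K(x)$. Applying it at $z^+$, and using $N(z^+)\subset N(z)$, gives $(T^+)^\perp\subset L_{N(z)}(n)$. The reverse inclusions follow from the definition of $T$ and from (2.1). This proves (b).

Suppose that $z\in V\cap C$ is ordinary. We have $F(z)\supset F(z_1)$ and $N(z)\supset N(z_1)$, so (3.3) at $z$ and at $z_1$ forces $T(z)=M$. Hence $F(z)\subset K\cap(x_1+M)=F(z_1)$. Since $x_1\in F(z)$, we also have $N(z)\subset N(z_1)$. So $C$ is the cell generated by $z$, and $z\in\operatorname{int}C$.

If $z$ is not ordinary, then $C^+\ne C^-$. Moreover $z$ is interior to no cell, because the derivative in (2.2) is nonlinear. The nonempty open sets $V\cap\operatorname{int}C$ are therefore disjoint, and separability gives (c).

Finally, let $z=x+n\in V\cap C$. If $x\pm u\in K$, then $u\perp n_1$, so $x\pm u\in F(z_1)$. If $n\pm v\in N(z)$, then $\langle n\pm v,x_1-x\rangle\le0=\langle n,x_1-x\rangle$. Equality must hold, so $n\pm v\in N(z_1)$. This gives (d) and completes the proof.

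The third step compares the linear parts on different cells. We do not know that the family of cells is locally finite, so we use Baire's theorem to locate common facets.

PROPOSITION 3.4: *Under the hypotheses of Proposition 3.3, if $V$ is connected, then $P_C-P_{C'}$ has finite rank for all cells $C$ and $C'$.*

Proof: Call two cells equivalent if this difference has finite rank. Call a point of $V$ *good* if all cells meeting some neighborhood of it are equivalent. The good points form an open set, and all cells meeting a connected set of good points are equivalent. So it suffices to show that the set $S$ of the remaining points of $V$ is empty.

Suppose not. By Baire's theorem there are a cell $C$, a point $z\in S$, and an open neighborhood $O\subset V$ of $z$ with $S\cap O\subset C$. Points of $V\cap\operatorname{int}C$ are good, so $z$ lies on the boundary $\partial C$.

Translate so that $0\in\operatorname{int}C$, and let $\gamma$ be the gauge of $C$. For small $\varepsilon>0$ the map

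$$\Theta(t,y)=t(z+y)/\gamma(z+y),\qquad |t-1|<\varepsilon,\quad y\perp z,\quad\|y\|<\varepsilon,$$

is a homeomorphism onto an open neighborhood of $z$, which we may take to be $O$. The set $O\setminus C$ corresponds to $t>1$. It is thus connected, and it consists of good points. Any cell other than $C$ that meets $O$ has interior points in $O$, and these lie outside $C$ by Proposition 3.3(c). All such cells are therefore equivalent to one another.

By Proposition 3.3(c), these cells also cover $O\cap\partial C$. Baire's theorem shows that one of them, say $C'$, contains a nonempty relatively open subset $Q$ of $O\cap\partial C$. The positive multiples of $Q$ contain an open set, as one sees from $\Theta$. Hence $Q$ spans $H$, and $Q-Q$ spans a subspace of codimension at most one. Since $P_C-P_{C'}$ vanishes on $Q-Q$, it has rank at most one. Thus all cells meeting $O$ are equivalent and $z$ is good, a contradiction. This proves Proposition 3.4.

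THEOREM 3.5: *Let $K$ be polyhedric at each point of an open set $V$. The following are equivalent:*

*a. $\Pi$ is B-differentiable at every point of $V$.*

*b. $\delta(z)<1$ at every point of $V$ where $\Pi$ is Gâteaux differentiable.*

*c. $d(z)<\infty$ for every $z\in V$.*

Proof: Clearly (a) implies (b), and (c) implies (a) by Proposition 3.1. Assume (b), and apply Propositions 3.2–3.4 to an open ball in $V$ about a given $z$. Then $\Pi_{E(z)}=P_{C^+}-P_{C^-}$ has finite rank, and that rank is $d(z)$. This completes the proof.

In particular, either $\delta$ vanishes throughout $V$ or it attains there its largest possible value, $1$. The open set cannot be replaced by a single point, since the projector on any closed convex cone is B-differentiable at the origin.

**4. Newton derivatives.** Here we show that, for polyhedric sets, a Newton derivative exists only when the B-derivative approximation is locally exact. Call $K$ *locally polyhedral* if near each of its points it coincides with the intersection of its closed affine hull and finitely many closed half-spaces.

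THEOREM 4.1: *Let $K$ be polyhedric at each point of an open set $V$. Then $\Pi$ has a Newton derivative on $V$ if and only if, for each $z\in V$,*

$$\Pi(z+w)=\Pi(z)+\Pi_{T(z)}(w)\quad\text{for all small } w. \tag{4.1}$$

*In that case each $T(z)$, $z\in V$, is the sum of a closed subspace and a finitely generated cone. For $V=H$, (4.1) holds at every $z$ exactly when $K$ is locally polyhedral.*

Proof: Let $G$ be a Newton derivative. To prove (4.1) and the assertion about $T(z)$, we may take $V$ to be an open ball. Propositions 3.2–3.4 then apply, so $V$ is covered by cells and each $E(z)$ is finite-dimensional.

Let $C$ be a cell, $O$ a nonempty open subset of $V\cap C$, and $\varepsilon>0$. The relatively closed sets

$$\{z\in O\mid\|(G(y)-P_C)(y-z)\|\le\varepsilon\|y-z\|\ \text{ for } y\in O,\ \|y-z\|<1/m\}$$

cover $O$, so one of them has an interior point $y$. Letting $z$ vary near $y$ gives $\|G(y)-P_C\|\le\varepsilon$. Thus every point of $V\cap C$ is a limit of points $y_k$ with $G(y_k)\to P_C$.

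Fix $z\in V$. Passing to the limit in the definition of $G$, we find an open ball $O\subset V$ about $z$ such that

$$\|\Pi(y)-\Pi(z)-P_C(y-z)\|\le\tfrac14\|y-z\|\quad\text{for every cell } C \text{ and all } y\in O\cap C. \tag{4.2}$$

Let $C$ meet $O$, and put $y=\Pi_C(z)\in O$. Then $y-z$ is orthogonal to $L_C(y)$, so it lies in $E(y)$ by Proposition 3.3(b,d). For the cells $C^\pm$ at $y$, (4.2) now gives

$$\|y-z\|=\|(P_{C^+}-P_{C^-})(y-z)\|\le\tfrac12\|y-z\|.$$

Hence every cell meeting $O$ contains $z$. It follows that $\Pi$ is affine on each segment from $z$ to a point of $O$, and (2.2) yields (4.1).

Write $T=T(z)=T^-+T_0$, where $T_0=T\cap E(z)$ is pointed and finite-dimensional. For small $u\in T_0$, applying (4.1) at $z$ and at $z+u$ shows that $T$ coincides near $u$ with $u+T(z+u)$. Any other point $u'\in T_0$ near $u$ is then interior to a segment of $T_0$ with endpoint $u$. Such a point cannot generate an extreme ray unless it is a multiple of $u$. So the generators of extreme rays on a small sphere have no accumulation point, and $T_0$ is finitely generated.

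Conversely, assume (4.1) on $V$, and let $G(y)$ be the projector on $T(y)^-$. Let $y=z+w$ be near $z$, and put $T=T(z)$ and $v=\Pi_T(w)$. For $|t|<1$ we have $\Pi_T(w+tv)=(1+t)v$ and $\Pi_T(w+t(w-v))=v$. By (4.1) and (2.2), this means that $v\in T(y)^-$ and $w-v\perp T(y)$. Hence $G(y)w=v=\Pi(y)-\Pi(z)$, and $G$ is a Newton derivative.

Finally, let $V=H$. Comparing fixed points in (4.1) at $x\in K$ shows that $K$ coincides near $x$ with $x+T(x)$. By the structure of $T(x)$, $K$ is locally polyhedral. Conversely, if $K$ is locally polyhedral, then $\Pi$ agrees locally with the projector on a translate of the orthogonal sum of a closed subspace and a finite-dimensional polyhedron. That projector is piecewise affine and satisfies (4.1). This proves Theorem 4.1.

The conditions of Theorems 3.5 and 4.1 are different: Wachsmuth [16] gives a compact polyhedric set in $\mathbb R^3$ that is not polyhedral.

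**5. Sets that need not be polyhedric.** Formula (1.2) makes sense for any $K$, but without (2.1) the construction of cells is unavailable. We replace it by a connectedness argument. This borrows the device of touching by quadratics from the theory of viscosity solutions, and its conclusion is in the spirit of Malý's Darboux theorem for gradients [9].

We use Stegall's principle [15] in the following form. A bounded continuous real function on a nonempty closed bounded convex subset of a Hilbert space attains a unique minimum after the addition of a suitable continuous linear functional of arbitrarily small norm.

THEOREM 5.1: *Suppose that $\Pi$ is B-differentiable at every $z\in H$, and that $D\Pi(z)$ is the projector on a closed convex cone $T_z$. If some $T_z$ is finite-dimensional, then $K$ is finite-dimensional.*

Proof: Put $g_1=\Pi$, $g_2=I-\Pi$, $T_z^1=T_z$ and $T_z^2=T_z^\circ$. Then $G_z^i=Dg_i(z)$ is the projector on $T_z^i$. Writing $g_i=\nabla\phi_i$ and integrating, we have

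$$\phi_i(z+w)=\phi_i(z)+\langle g_i(z),w\rangle+\tfrac12\|G_z^i(w)\|^2+o(\|w\|^2). \tag{5.1}$$

Let $\mathcal M_1$ be the family of closed subspaces of infinite dimension, and $\mathcal M_2$ the family of those of finite codimension. Say that $z$ has *type $i$* if there are $M\in\mathcal M_i$ and $c>\frac12$ with $\|G_z^i(w)\|^2\ge c\|w\|^2$ for all $w\in M$. No point has both types, since $\|G_z^1(w)\|^2+\|G_z^2(w)\|^2=\|w\|^2$.

By hypothesis some point has type 2. Suppose that $K$ is infinite-dimensional. By (2.2), any $x\in\operatorname{qri}K$ has $T_x=\operatorname{par}K$, and so has type 1. We shall derive a contradiction from two observations.

First, suppose that $M\in\mathcal M_i$, $c>\frac12$, $r>0$, $\xi\in H$, and

$$\phi_i(y+w)-\phi_i(y)-\langle\xi,w\rangle\ge\tfrac12cr^2\quad\text{for } w\in M,\ \|w\|=r. \tag{5.2}$$

Then $B(y,r)$ contains a point of type $i$. To see this, subtract $\frac12c'\|w\|^2$ from the left side, where $\frac12<c'<c$. The resulting function on $M\cap B(0,r)$ vanishes at $0$ and has a positive lower bound on the sphere. By Stegall's principle, a small linear perturbation of it has a minimizer $\bar w$ with $\|\bar w\|<r$. Then (5.1) shows that $y+\bar w$ has type $i$.

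Second, each nonempty closed set $S$ contains a dense set of points $z$ such that

$$g_i(s+w)-g_i(s)-G_z^i(w)=o(\|w\|)\quad\text{as }(s,w)\to(z,0),\ s\in S. \tag{5.3}$$

It suffices to treat $i=1$. Let $\Delta_{s,t}(w)=t^{-1}[\Pi(s+tw)-\Pi(s)]$, and use the supremum norm on $B(0,1)$. For fixed $t$, $\Delta_{s,t}$ is continuous in $s$. For each $k$, the closed sets

$$S_{k,m}=\{s\in S\mid\|\Delta_{s,t}-\Delta_{s,1/m}\|\le1/k\ \text{ for } 0<t\le1/m\}$$

cover $S$. By Baire's theorem, a dense set of points $z$ are, for every $k$, interior in $S$ to some $S_{k,m}$. For $s\in S$ near such a point and $t\le1/m$, we have $\|\Delta_{s,t}-G_z^1\|\le3/k$. This gives (5.3).

At such a point $z$, put $e(w)=G_z^1(w)+G_z^1(-w)$ and $E=T_z^+\cap(T_z^-)^\perp$. From (5.3) we see that $G_s^i\to G_z^i$ uniformly on $B(0,1)$ as $s\to z$ in $S$, and that

$$e(s'-s)=o(\|s'-s\|)\quad\text{as } s,s'\to z\text{ in } S. \tag{5.4}$$

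Moreover, if $e(w)=0$, then $G^1_z(w)\in T_z^-$ and $w-G_z^1(w)\perp T_z$, so $w\perp E$.

Apply this first with $S=H$. Then $e=0$, so $T_z$ is a subspace and $z$ has one of the two types. Thus, if $Z_i$ is the closure of the set of points of type $i$, we have $Z_1\cup Z_2=H$. Since $H$ is connected, $S=Z_1\cap Z_2$ is nonempty. A connected set that misses $S$ can meet only one of the $Z_i$. Choose $z$ satisfying (5.3) for this $S$. There are two cases.

*Case 1: $E$ is finite-dimensional.* Then for some $i$ the subspace $M=(T_z^i)^-$ belongs to $\mathcal M_i$, and $G_z^i(a+w)=G_z^i(a)+w$ for $a\in H$, $w\in M$. Points of $S$ near $z$ have type $i$, because $G_s^i\to G_z^i$.

For $y\notin S$, put $r=\frac12\operatorname{dist}(y,S)$, choose $s\in S$ with $\|y-s\|\le3r$, and set $\xi=g_i(s)+G_z^i(y-s)$. If $y$ is near $z$, then (5.3) gives

$$\|g_i(y+w)-\xi-w\|\le r/8\quad\text{for } w\in M\cap B(0,r).$$

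Integration yields (5.2) with $c=\frac34$. Thus $B(y,r)$ meets $Z_i$ and misses $S$, so $y\notin Z_{3-i}$. Consequently no point near $z$ has type $3-i$, which contradicts $z\in S$.

*Case 2: $E$ is infinite-dimensional.* Choose a two-dimensional subspace $E_0\subset E$. The Lipschitzian function $e$ is bounded away from zero near the unit circle of $E_0$. By (5.4), the unit secants of $S$ near $z$ stay a fixed distance from that circle. So near $z$ the set $S$ lies in the graph of a Lipschitzian function from a subset of $E_0^\perp$ to $E_0$. Extend this to a Lipschitzian function $h$ on $E_0^\perp$.

For small $\varepsilon>0$ consider the neighborhood

$$O=\{a+h(a)+b\mid a\in E_0^\perp,\ \|a-\Pi_{E_0^\perp}z\|<\varepsilon,\ b\in E_0,\ \|b\|<\varepsilon\}$$

of $z$. Its points with $b\ne0$ form a connected dense subset that misses $S$. Hence $O\setminus S$ is connected, and it misses $Z_i$ for some $i$. Since $z\in Z_i$, there are points of type $i$ in $S$ arbitrarily near $z$.

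Choose $u\in T_z^i$ with $-u\notin T_z^i$. Then $\pm e(u)=u+G_z^i(-u)\ne0$. Put $\rho=\|e(u)\|/8$, so that $\|e\|\ge4\rho$ on $B(u,2\rho)$. By (5.4),

$$B(s+tu,2\rho t)\subset O\setminus S$$

for $s\in S$ near $z$ and small $t>0$. Fix such an $s$ of type $i$, with associated $M$ and $c$, so near $z$ that $u'=G_s^i(u)$ is within $\rho$ of $u$. Put

$$q(a)=\tfrac12\|G_s^i(a)\|^2=\max\{\langle a,v\rangle-\tfrac12\|v\|^2\mid v\in T_s^i\}.$$

Taking $v=tu'+G_s^i(w)$ shows that

$$q(tu'+w)\ge q(tu')+\langle tu',w\rangle+q(w).$$

Combine this with (5.1) at $s$. For small $t$ we obtain (5.2) with $y=s+tu'$, $r=\rho t$, $\xi=g_i(s)+tu'$, and any fixed constant strictly between $\frac12$ and $c$. Thus $B(y,r)\subset O\setminus S$ contains a point of type $i$. This contradiction proves Theorem 5.1.

**6. An implicit-function theorem.** We now return to (1.1). Let $x_0$ be a solution for $p=p_0$. We make three standing assumptions:

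- $f$ is Lipschitzian near $(p_0,x_0)$, and $f(\cdot,x_0)$ has a B-derivative $D_pf(p_0,x_0)$ at $p_0$.
- The partial Fréchet derivative $f_x$ exists near $(p_0,x_0)$ and is continuous at that point. We write $A=f_x(p_0,x_0)$.
- The solution is *regular*: for $y$ near $0$, the inclusion

$$y\in f(p_0,x_0)+A(x-x_0)+N_K(x) \tag{6.1}$$

  has a unique solution in a fixed neighborhood of $x_0$, and that solution is Lipschitzian in $y$.

By [11, Th. 2.1, Cor. 2.2], for $p$ near $p_0$ the equation (1.1) then has a unique solution $x(p)$ in a fixed neighborhood of $x_0$, and $x(\cdot)$ is Lipschitzian. Put $z(p)=x(p)-f(p,x(p))$ and $z_0=z(p_0)$, so that $\Pi(z(p))=x(p)$.

THEOREM 6.1: *Let $K$ be polyhedric, and let the standing assumptions hold.*

*a. If $d(z_0)<\infty$, then $x(\cdot)$ is B-differentiable at $p_0$, and $Dx(p_0)(w)$ is the unique solution $v$ of (1.2), with $T=T(z_0)$.*

*b. Suppose that $f$ is $C^1$ and that $f_p(p_0,x_0)$ has a bounded linear right inverse. Then $x(\cdot)$ is B-differentiable on some neighborhood of $p_0$ if and only if $d(z(p))<\infty$ for all $p$ near $p_0$.*

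Proof: Consider the normal map [13] of the linearized problem,

$$\Phi(z)=f(p_0,x_0)+A(\Pi(z)-x_0)+z-\Pi(z).$$

The relations $x=\Pi(z)$ and $z=x+y-f(p_0,x_0)-A(x-x_0)$ match the solutions of $\Phi(z)=y$ with those of (6.1). By regularity, $\Phi$ has a Lipschitzian local inverse taking $0$ to $z_0$.

If $d(z_0)<\infty$, then $D\Pi(z_0)=\Pi_T$ by Proposition 3.1. Proposition 2.1 shows that $G=A\Pi_T+I-\Pi_T$ is a bijection and that $D(\Phi^{-1})(0)=G^{-1}$. The same matching of solutions, with $T$ in place of $K$, shows that $\Pi_T(G^{-1}(y))$ is the unique solution of $y\in Av+N_T(v)$.

As in [12, Prop. 2.1], the mean value inequality and the Lipschitz continuity of $x(\cdot)$ give

$$\begin{aligned}\Phi(z(p))&=f(p_0,x_0)+A(x(p)-x_0)-f(p,x(p))\\&=-D_pf(p_0,x_0)(p-p_0)+o(\|p-p_0\|).\end{aligned}$$

Applying $\Pi\circ\Phi^{-1}$ and the chain rule proves (a).

For (b), first apply the quoted result of [11] to $0\in b+A'(x-x_0)+N_K(x)$, with the parameter $(A',b)$ near $(A,f(p_0,x_0))$. It shows that $x(p)$ is a regular solution for every $p$ near $p_0$. The sufficiency of finite degeneracy therefore follows from (a).

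For necessity, let $J$ be the right inverse. By the classical implicit-function theorem, the equation $f(p_0+Ja,x)+n=0$ determines $a$ near $0$ as a $C^1$ function $a(x,n)$ of $(x,n)$ near $(x_0,z_0-x_0)$. Local uniqueness shows that the Lipschitzian functions

$$\alpha(z)=a(\Pi(z),z-\Pi(z)),\qquad\zeta(a)=z(p_0+Ja)$$

are local inverses of each other, and that $\Pi(z)=x(p_0+J\alpha(z))$ near $z_0$.

If $x(\cdot)$ is B-differentiable near $p_0$, then so is $\zeta$ near $0$. By Proposition 2.1 so is $\alpha$ near $z_0$, and hence so is $\Pi$. Theorem 3.5 now gives $d(z)<\infty$ for $z$ near $z_0$. This proves Theorem 6.1.

Finally, say that *Robinson's theorem holds for $K$* if the conclusion of Theorem 6.1(a) is true for all data satisfying the standing assumptions.

COROLLARY 6.2: *Let $K$ be a nonempty closed convex subset of a separable real Hilbert space.*

*a. If $K$ is polyhedric, then Robinson's theorem holds for $K$ if and only if $L_K(x)$ has finite codimension in $\operatorname{par}K$ for every $x\in K$; that is, if and only if every nonempty face of $K$ has finite codimension in the closed affine hull of $K$.*

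*b. If Robinson's theorem holds for $K$ and $K$ has an exposed point, then $K$ is finite-dimensional. This applies to every bounded $K$ and to every pointed cone.*

Proof: Take $f(p,x)=x-p$ with $p\in H$. Every solution is then regular, and $x(p)=\Pi(p)$. So Robinson's theorem implies that $D\Pi(z)=\Pi_{T(z)}$ for all $z$.

For $x\in K$ we have $L(x)=L_K(x)+(\operatorname{par}K)^\perp$, and for every $z$ we have $L(z)\supset L(\Pi(z))$. The condition in (a) therefore says that $d$ is finite everywhere. Thus (a) follows from Theorems 3.5 and 6.1(a).

If $n$ exposes the point $x$, then $T(x+n)=\{0\}$, and Theorem 5.1 shows that $K$ is finite-dimensional. A bounded $K$ has an exposed point, by Stegall's principle applied to the zero function. If $K$ is a pointed cone and $n\in\operatorname{qri}K^\circ$, then $K\cap n^\perp=N_{K^\circ}(n)$ is a subspace of $K$, so $n$ exposes the origin. This completes the proof.

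Some hypothesis such as that in (b) is needed. The set $\{x\in\ell^2\mid |x_j|\le1\text{ for all } j\}$ is infinite-dimensional and contains no ray, but it is locally polyhedral, so Robinson's theorem holds for it by (a).

## REFERENCES

[1] J. M. Borwein and A. S. Lewis, "Partially finite convex programming, Part I: Quasi relative interiors and duality theory", Mathematical Programming 57 (1992) 15–48.

[2] C. Christof and G. Wachsmuth, "Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control", arXiv:2112.12018.

[3] C. Christof and G. Wachsmuth, "Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems", arXiv:2308.15289.

[4] S. Fitzpatrick and R. R. Phelps, "Differentiability of the metric projection in Hilbert space", Transactions of the American Mathematical Society 270 (1982) 483–501.

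[5] A. Haraux, "How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities", Journal of the Mathematical Society of Japan 29 (1977) 615–631.

[6] M. Hintermüller, K. Ito and K. Kunisch, "The primal-dual active set strategy as a semismooth Newton method", SIAM Journal on Optimization 13 (2002) 865–888.

[7] J. Lindenstrauss and R. R. Phelps, "Extreme point properties of convex bodies in reflexive Banach spaces", Israel Journal of Mathematics 6 (1968) 39–48.

[8] K. Malanowski, "Remarks on differentiability of metric projections onto cones of nonnegative functions", Journal of Convex Analysis 10 (2003) 285–294.

[9] J. Malý, "The Darboux property for gradients", Real Analysis Exchange 22 (1996/97) 167–173.

[10] F. Mignot, "Contrôle dans les inéquations variationelles elliptiques", Journal of Functional Analysis 22 (1976) 130–185.

[11] S. M. Robinson, "Strongly regular generalized equations", Mathematics of Operations Research 5 (1980) 43–62.

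[12] S. M. Robinson, "Implicit B-differentiability in generalized equations", Technical Summary Report 2854, Mathematics Research Center, University of Wisconsin–Madison, 1985.

[13] S. M. Robinson, "Normal maps induced by linear transformations", Mathematics of Operations Research 17 (1992) 691–714.

[14] A. Shapiro, "On concepts of directional differentiability", Journal of Optimization Theory and Applications 66 (1990) 477–487.

[15] C. Stegall, "Optimization of functions on certain subsets of Banach spaces", Mathematische Annalen 236 (1978) 171–176.

[16] G. Wachsmuth, "A guided tour of polyhedric sets: Basic properties, new results on intersections and applications", Journal of Convex Analysis 26 (2019) 153–188.
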